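\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\her}{\widehat{\mathrm{er}}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\target}{h^{\star}}

\title{A Short Proof of the Universal Agnostic Learning Tetrachotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

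\begin{document}
\maketitle

\begin{abstract}
Hanneke and Moran (2026) showed that agnostic binary classification admits four optimal universal rates, namely $e^{-n}$, $e^{-o(n)}$, $o(n^{-1/2})$, and arbitrarily slow, and they determined which concept classes have each rate. We give a short proof of their full theorem. The two main upper bounds become black-box reductions to the realizable case. In particular, one penalized empirical risk minimization turns any realizable learner with rate $n^{-\alpha}$, $\alpha>1/2$, into an agnostic learner with rate $o(n^{-1/2})$. Its analysis needs only a Chernoff bound, a union bound, and the compactness of a finitely branching tree. The two lower bounds given by infinite trees follow together from Baire's category theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In agnostic learning, an algorithm receives $n$ independent examples from an unknown distribution $P$ on $\X\times\{0,1\}$ and tries to predict almost as well as the best member of a concept class $\cH$. The classical theory measures its excess error under the worst $P$ for each $n$. The theory of \emph{universal} rates fixes $P$ first and then lets $n$ grow: one algorithm must achieve the rate under every $P$, but the constants may depend on $P$.

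\citet{HM26} determined the optimal universal rate of every class with at least two concepts. Finite classes have rate $e^{-n}$. An infinite class has rate $e^{-o(n)}$ if it shatters no infinite Littlestone tree, rate $o(n^{-1/2})$ if it shatters such a tree but no infinite VCL tree, and arbitrarily slow rates otherwise. Their proof is long, above all for the $o(n^{-1/2})$ upper bound. Here we prove the same theorem, under the same assumptions, by shorter and more elementary arguments.

\paragraph{Background:}
\citet{BHMHY21} classified universal rates in the \emph{realizable} case, where $\cH$ contains concepts of arbitrarily small error. Both the original agnostic proof and ours build on their realizable upper bounds. These bounds, stated in Lemma~\ref{lem:realizable}, are the only results from learning theory that we assume.

To obtain the $o(n^{-1/2})$ rate, \citet{HM26} convert batches of data into partial concept classes of finite VC dimension and analyze transductive empirical risk minimization on each. For this they develop a uniform Bernstein inequality for non-identically distributed samples, a localization argument, and a comparison of empirical quantities across sample sizes. They then select a batch size from the data, take a majority vote, and test the result against a universally consistent learner. Since then, \citet{Zou26} has found the optimal agnostic sample complexity of partial concept classes, using a chaining argument. That result concerns the uniform rate $n^{-1/2}$, and we do not use it.

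\paragraph{Technical contributions and challenges:}
Our main simplification is in the $o(n^{-1/2})$ upper bound, where none of the steps just listed is needed. We run a realizable learner on all labelings of longer and longer prefixes of an unlabeled sample. The resulting classifiers form a tree, and we minimize empirical error plus a penalty that adds up along paths. Comparing the minimizer with the correctly labeled branch gives $O(n^{-1/2})$. Comparing it with a limit of the minimizers themselves improves this to $o(n^{-1/2})$, because the noise on the shared initial segment cancels exactly.

The other parts also become shorter. The $e^{-o(n)}$ learner uses a batch size fixed in advance, and is itself universally consistent. The $o(n^{-1/2})$ and arbitrarily slow lower bounds need only a calculation at a single sample size, after which Baire's theorem supplies the distribution. A weak limit gives an optimal classifier in the closure of $\cH$, with no appeal to Glivenko--Cantelli theory.

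Several ideas are borrowed. Trying all labelings of an unlabeled sample follows \citet{HKLM22} and \citet{HM26}, and voting over batches follows \citet{BHMHY21} and \citet{HM26}. Describing a labeling by the mistakes of an online learner is due to \citet{BPS09}. Our penalty is a chaining sum with a prior at each scale, in the spirit of \citet{AB07}. Compactness was used to obtain an $o(n^{-1/2})$ rate for VC classes by \citet{HX25}. Further credits appear where they apply.

\section{Summary of the Main Results}
\label{sec:main}

The setting is that of \citet{HM26}. The instance space $\X$ is Polish. A concept class is a non-empty family $\cH=\{h(\theta,\cdot):\theta\in\Theta\}$, where $\Theta$ is Polish and $h:\Theta\times\X\to\{0,1\}$ is Borel. A \emph{learner} is a sequence of universally measurable maps $(\X\times\{0,1\})^n\times\X\to\{0,1\}$, and $\hat h_n$ denotes the classifier it produces from $n$ i.i.d.\ examples with law $P$. Write
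\[
\er_P(h)=P\big((x,y):h(x)\ne y\big),\qquad
\er_P(\cH)=\inf_{h\in\cH}\er_P(h),\qquad
\exc_n(P)=\E\big[\er_P(\hat h_n)\big]-\er_P(\cH).
\]
A rate $R$ is a nonnegative function on $(0,\infty)$; if it is specified on the integers, we round its argument up.

\begin{itemize}
\item $\cH$ is \textbf{agnostically learnable at rate $R$} if some learner has the following property: each $P$ admits $C,c>0$ with $\exc_n(P)\le CR(cn)$ for all $n$.
\item $\cH$ is \textbf{not agnostically learnable faster than $R$} if, for some $C,c>0$, each learner admits a $P$ with $\exc_n(P)\ge CR(cn)$ infinitely often. When this and the previous property both hold, $\cH$ has \textbf{optimal rate $R$}.
\item $\cH$ has \textbf{optimal rate exactly $e^{-o(n)}$} if it is agnostically learnable at rate $e^{-\psi(n)}$ whenever $\psi(n)=o(n)$, while each learner admits a $P$ and a $\psi(n)=o(n)$ with $\exc_n(P)\ge e^{-\psi(n)}$ infinitely often.
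\item $\cH$ has \textbf{optimal rate exactly $o(n^{-1/2})$} if some learner has $\exc_n(P)\le o(n^{-1/2})$ for every $P$, while $\cH$ is agnostically learnable at no single rate $R(n)=o(n^{-1/2})$.\footnote{As in \citet{HM26}, the guarantee is an upper bound: $\exc_n(P)$ may be negative.}
\item $\cH$ \textbf{requires arbitrarily slow rates} if some learner has $\limsup_n\exc_n(P)\le0$ for every $P$, while for each $R(n)\to0$ the class is not agnostically learnable faster than $R$.
\end{itemize}

\begin{theorem}[\citealp{HM26}]
\label{thm:main}
Let $\cH$ be a concept class with $|\cH|\ge2$.
\begin{enumerate}
\item If $\cH$ is finite, it has optimal rate $e^{-n}$.
\item If $\cH$ is infinite and shatters no infinite Littlestone tree, it has optimal rate exactly $e^{-o(n)}$.
\item If $\cH$ shatters an infinite Littlestone tree but no infinite VCL tree, it has optimal rate exactly $o(n^{-1/2})$.
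\item If $\cH$ shatters an infinite VCL tree, it requires arbitrarily slow rates.
\end{enumerate}
\end{theorem}

The last three conclusions exclude one another, as the rates $e^{-\sqrt n}$ and $n^{-1/4}$ show. Hence every infinite class satisfies exactly one of them.

Item 1 is Theorem~\ref{thm:finite}. Item 2 combines Theorems~\ref{thm:exp-lower} and~\ref{thm:exp-upper}(b). Item 3 combines Theorems~\ref{thm:tree-lower}(a) and~\ref{thm:root-upper}. Item 4 combines Theorems~\ref{thm:exp-upper}(a) and~\ref{thm:tree-lower}(b).

\section{Additional Definitions and Notation}
\label{sec:notation}

Let $P_X$ be the marginal of $P$ on $\X$, and let $\eta(x)=P(Y=1\mid X=x)$. The Bayes classifier $h_P=\ind[\eta\ge1/2]$ satisfies, for every measurable $h:\X\to\{0,1\}$,
\begin{equation}
\label{eq:gap}
\gap_P(h):=\er_P(h)-\er_P(h_P)=\int|2\eta-1|\,\ind[h\ne h_P]\,dP_X .
\end{equation}
We call $h$ \emph{Bayes optimal} if $\gap_P(h)=0$, and we call $P$ \emph{realizable} if $\er_P(\cH)=0$. For a labeled sample $S$, we write $\her_S(h)$ for the fraction of $S$ that $h$ misclassifies, and $\hat P_S(D)$ for the fraction of its points that lie in $D\subseteq\X$. Total variation distance is denoted by $\TV$, and $a_+=\max\{a,0\}$.

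\begin{definition}[\citealp{BHMHY21}]
Consider an infinite rooted tree in which each node at depth $k\ge0$ holds a tuple of $d_k$ points of $\X$ and has one outgoing edge for each of the $2^{d_k}$ labelings of that tuple. A finite path from the root labels the points of every node that it leaves. The tree is \emph{shattered} by $\cH$ if the labels of each such path agree with some $h\in\cH$. It is an \emph{infinite Littlestone tree} if $d_k=1$ for all $k$, and an \emph{infinite VCL tree} if $d_k=k+1$ for all $k$.
\end{definition}

The points along a path of a shattered tree are distinct, since each tuple can be labeled freely given the earlier labels. Also, a shattered infinite VCL tree yields a shattered infinite Littlestone tree: keep the first point of each tuple, and follow only edges that label the other points $0$.

\section{Finite Classes}
\label{sec:finite}

We begin with the standard argument for finite classes.

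\begin{theorem}
\label{thm:finite}
If $2\le|\cH|<\infty$, then $\cH$ has optimal rate $e^{-n}$.
\end{theorem}

\begin{proof}
Return an empirical risk minimizer in $\cH$. By Hoeffding's inequality, a concept with excess error $\gamma>0$ does at least as well on the sample as a fixed best concept with probability at most $e^{-n\gamma^2/2}$. Summing over $\cH$ gives the upper bound.

For the lower bound, take a point $x$ at which two concepts disagree. For $y\in\{0,1\}$, let $P_y$ give mass $2/3$ to $(x,y)$ and $1/3$ to $(x,1-y)$. Given a learner, there is a $y$ such that, for infinitely many $n$, it predicts $1-y$ at $x$ after seeing $n$ copies of $(x,1)$. That sample has probability at least $3^{-n}$ under $P_y$, so $\exc_n(P_y)\ge3^{-n-1}$ for these $n$.
\end{proof}

\section{Supporting Lemmas}
\label{sec:lemmas}

We use the following published results about the realizable case.

\begin{lemma}[{\citealp[Sections 4 and 5]{BHMHY21}}]
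\label{lem:realizable}
Let $S_t$ denote $t$ i.i.d.\ examples from $Q$.
\begin{enumerate}
\item[(a)] If $\cH$ shatters no infinite Littlestone tree, there is a learner $\A$ such that every realizable $Q$ satisfies $\Prob\big(\er_Q(\A(S_t))=0\big)\to1$ as $t\to\infty$.
\item[(b)] If $\cH$ shatters no infinite VCL tree, there is a learner $\A$ such that every realizable $Q$ satisfies $\E[\er_Q(\A(S_t))]=O(1/t)$, with a constant depending on $Q$.
\end{enumerate}
\end{lemma}

\begin{remark}
\label{rem:input}
\citet{HM26} also assume (a), but in place of (b) they assume an earlier step of the same paper. That step turns $b$ realizable examples into a map $\varphi:\X^k\to\{0,1\}^k$, $k\le b$, which with probability $1-\delta_b\to1$ is \emph{valid}: almost surely, it does not output the true labels of $k$ fresh points. Little depends on this difference, because we need (b) only with a rate $O(t^{-\alpha})$, $\alpha>1/2$, and such a rate follows quickly. Labelings that avoid $\varphi$ have VC dimension below $k$. So for valid $\varphi$, the one-inclusion predictor of \citet{HLW94} has expected error at most $b/m$ after $m$ fresh examples. Take $b=\lceil\ln t\rceil$, compute $b$ maps from disjoint batches, train their predictors on the other $m=t-b^2$ examples, and vote. For large $t$, more than $b/4$ maps are invalid with probability at most $2^b\delta_b^{b/4}\le1/t$. Otherwise the vote errs only where at least $b/4$ valid predictors err. Its expected error is thus at most $1/t+4b/m=O(t^{-1}\ln t)$.
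\end{remark}

To apply Lemma~\ref{lem:realizable}, we need to replace the noisy labels by realizable ones. \citet{HM26} derive the next statement from the universal Glivenko--Cantelli property. We prove it directly, by an argument in the spirit of \citet{Tal87}.

\begin{lemma}
\label{lem:target}
Suppose $\cH$ shatters no infinite VCL tree. For every $P$ there is a Borel classifier $\target$ such that $\er_P(\target)=\er_P(\cH)$ and the law of $(X,\target(X))$, $X\sim P_X$, is realizable.
\end{lemma}

\begin{proof}
Choose $h_j\in\cH$ with $\er_P(h_j)\to\er_P(\cH)$. After passing to a subsequence, $h_j$ converges weakly in $L_2(P_X)$ to a Borel function $f:\X\to[0,1]$. Let $B=\{0<f<1\}$. If $P_X(B)=0$, then $\target=\ind[f=1]$ has both properties, because
\[
P_X(h_j\ne\target)=\int\big(h_j(1-f)+(1-h_j)f\big)\,dP_X\longrightarrow2\int f(1-f)\,dP_X=0 .
\]

Suppose instead that $P_X(B)>0$. Fix $m\ge1$ and $y\in\{0,1\}^m$. Weakly in $L_2(P_X^m)$,
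\[
\prod_{i=1}^m\ind[h_j(x_i)=y_i]\longrightarrow\prod_{i=1}^m\big(y_if(x_i)+(1-y_i)(1-f(x_i))\big),
\]
since the sequence is bounded and it suffices to test against product functions. Let $N$ be the set of tuples in $B^m$ that no $h_j$ labels by $y$. On $N$ the left side vanishes and the right side is positive, so $P_X^m(N)=0$. Hence, almost surely, $\cH$ realizes every labeling of every finite prefix of an i.i.d.\ sequence from $P_X(\cdot\mid B)$. Assigning disjoint blocks of such a sequence to the countably many nodes gives a shattered infinite VCL tree, a contradiction.
\end{proof}

Both upper bounds search for $\target$ in the same way. Given a learner $\A$, unlabeled points $U_1,U_2,\ldots$, and a binary string $u$ of length $t$, define
\begin{equation}
\label{eq:relabel}
h_u=\A\big((U_1,u(1)),\ldots,(U_t,u(t))\big),
\end{equation}
with $h_\emptyset\equiv0$ for the empty string. If the $U_i$ are i.i.d.\ from $P_X$ and $u(i)=\target(U_i)$, the input to $\A$ is an i.i.d.\ sample from a realizable distribution. Our learners make finitely many evaluations of such classifiers and of fixed Borel functions, and break ties in a fixed order. They are therefore universally measurable.

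\section{Near-Exponential Rate Lower Bound}
\label{sec:exp-lower}

\begin{theorem}
\label{thm:exp-lower}
If $\cH$ is infinite, each learner admits a distribution $P$ and a function $\psi(n)=o(n)$ such that $\exc_n(P)\ge e^{-\psi(n)}$ infinitely often.
\end{theorem}

We use the same distribution as \citet{HM26}, supported on an eluder sequence \citep{Han24}. Our alternatives to it are obtained by conditioning, so the change of measure takes one line.

\begin{proof}
Start with $\cH_1=\cH$. Given an infinite class $\cH_i$, choose a point $x_i$ at which its members disagree, a label $y_i$ for which $\cH_{i+1}=\{h\in\cH_i:h(x_i)=y_i\}$ is infinite, and a concept $h_i\in\cH_i\setminus\cH_{i+1}$. The points $x_i$ are distinct. Let $P$ draw $x_i$ with probability $2^{-i}$ and label it $y_i$ with probability $2/3$. Since $h_i(x_j)=y_j$ for $j<i$, we have $\gap_P(h_i)\to0$, and so $\exc_n(P)=\E[\gap_P(\hat h_n)]$.

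Let $P_i=P(\cdot\mid E_i)$, where
\[
E_i=\big(\{x_1,\ldots,x_{i-1}\}\times\{0,1\}\big)\cup\{(x_i,1-y_i)\}.
\]
Then $h_i$ is Bayes optimal for $P_i$, so $\exc_n(P_i)\ge0$. If $\exc_n(P_i)\not\to0$ for some $i$, the theorem holds with $P_i$ and a constant $\psi$. Otherwise, \eqref{eq:gap} gives $P_i^n(\hat h_n(x_i)\ne y_i)\to1$ for each $i$. Thus, for each $i$ and all large $n$,
\[
\exc_n(P)\ge\frac{2^{-i}}{3}P^n\big(\hat h_n(x_i)\ne y_i\big)
\ge\frac{2^{-i}}{3}P(E_i)^n\,P_i^n\big(\hat h_n(x_i)\ne y_i\big)
\ge\frac{2^{-i}}{6}P(E_i)^n .
\]
As $P(E_i)\to1$, it follows that $\psi(n)=-\ln\exc_n(P)$, defined for large $n$, is $o(n)$.
\end{proof}

\section{Near-Exponential Rate Upper Bound}
\label{sec:exp-upper}

\begin{theorem}
\label{thm:exp-upper}
For every class $\cH$ and every $\psi(n)=o(n)$, there is a learner with the following properties under every $P$.
\begin{enumerate}
\item[(a)] $\E[\gap_P(\hat h_n)]\to0$. In particular, $\limsup_n\exc_n(P)\le0$.
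\item[(b)] If $\cH$ shatters no infinite Littlestone tree, then $\exc_n(P)\le2e^{-\psi(n)}$ for all large $n$.
\end{enumerate}
\end{theorem}

Part (b) gives the rate $e^{-\psi(n)}$, since finitely many $n$ can be absorbed into the constant.

The idea is that, in a fixed list containing a Bayes optimal classifier, only finitely many entries precede the first optimal one. The rule ``take the first entry that looks nearly best'' therefore finds it once the tolerance is small enough. Our list is random, so we build many independent lists and vote.

\begin{proof}
Let $\A$ be the learner of Lemma~\ref{lem:realizable}(a) if $\cH$ shatters no infinite Littlestone tree, and any learner otherwise. Let $g_1,g_2,\ldots$ enumerate the indicators of the sets in the algebra generated by a countable base of $\X$. This algebra approximates every Borel set under every probability measure, so $\inf_j\gap_P(g_j)=0$ for all $P$.

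Given $U_1,U_2,\ldots$, form a list $f_1,f_2,\ldots$ by alternating between the $g_j$ and the classifiers $h_u$ of \eqref{eq:relabel}, the latter ordered by the length of $u$. The first $b$ entries depend only on $U_1,\ldots,U_b$.

By increasing $\psi$, we may assume $\psi(n)\ge\ln n$. Put
\[
m=\lfloor n/2\rfloor,\qquad b=\big\lfloor\sqrt{m/\psi(n)}\big\rfloor,\qquad r=\lfloor m/b\rfloor .
\]
Then $b\to\infty$, and $r\ge\psi(n)$ once $b\ge2$. The learner returns the constant $0$ if $b<2$, and otherwise follows Figure~\ref{fig:exp}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
1. Set aside a sample $S$ of $m$ examples. From the others, form $r$ disjoint batches of $b$ unlabeled points.\\[1mm]
2. For each batch, compute $f_1,\ldots,f_b$. Its \emph{voter} is the first $f_j$ that satisfies $\her_S(f_j)\le\min_{i\le b}\her_S(f_i)+2/b$.\\[1mm]
3. Return the majority vote of the $r$ voters.
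\end{minipage}}
\caption{The learner for near-exponential rates.}
\label{fig:exp}
\end{figure}

Let $G$ be the event that all $rb\le m$ listed classifiers satisfy $|\her_S(f)-\er_P(f)|\le1/b$. They are independent of $S$, so Hoeffding's inequality gives
\[
\Prob(G^c)\le2me^{-2m/b^2}\le ne^{-2\psi(n)}\le e^{-\psi(n)} .
\]
On $G$, in each batch, an entry of least true error passes the test in Step 2, and every entry that passes has true error within $4/b$ of the least.

(a) The vote differs from $h_P$ only where at least half of the voters do. By \eqref{eq:gap}, its gap is at most twice their average gap. Hence
\[
\E[\gap_P(\hat h_n)]\le2\Big(\min_{j\le b/2}\gap_P(g_j)+\frac4b\Big)+e^{-\psi(n)}\longrightarrow0 .
\]

(b) If $\er_P(\cH)>\er_P(h_P)$, then $\exc_n(P)<0$ for large $n$ by (a). Otherwise, the classifier $\target$ of Lemma~\ref{lem:target} is Bayes optimal. By Lemma~\ref{lem:realizable}(a), the infinite list built from an i.i.d.\ sequence $U_1,U_2,\ldots$ then almost surely has a Bayes optimal entry. Let $J$ be the index of the first one. Almost surely, for all large $b$,
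\begin{equation}
\label{eq:decisive}
J\le b\qquad\text{and}\qquad\gap_P(f_j)>4/b\quad\text{for all }j<J .
\end{equation}
This event depends only on $U_1,\ldots,U_b$. So the batches violate it independently, each with a probability $\delta_b\to0$. For large $n$, the probability that at least half of them violate it is at most $2^r\delta_b^{r/2}\le e^{-r}\le e^{-\psi(n)}$.

On $G$, a batch satisfying \eqref{eq:decisive} has voter $f_J$. Thus, with probability at least $1-2e^{-\psi(n)}$, more than half of the voters are Bayes optimal. These voters agree with $h_P$ almost everywhere on $\{\eta\ne1/2\}$, so the vote is Bayes optimal as well.
\end{proof}

\section{Infinite Trees Force Slow Rates}
\label{sec:tree-lower}

\begin{theorem}
\label{thm:tree-lower}
Let $\cH$ be a concept class.
\begin{enumerate}
\item[(a)] If $\cH$ shatters an infinite Littlestone tree and $R(n)=o(n^{-1/2})$, then $\cH$ is not agnostically learnable at rate $R$.
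\item[(b)] If $\cH$ shatters an infinite VCL tree and $R(n)\to0$, then $\cH$ is not agnostically learnable faster than $R$.
\end{enumerate}
\end{theorem}

Part (b) is due to \citet{BHMHY21}. The earlier proofs of both parts choose a random infinite branch and tune the masses along it. We instead use the classical condensation of singularities \citep{BS27}, which lets us treat one sample size at a time.

\begin{lemma}
\label{lem:baire}
Fix a learner, a sequence of numbers $r_n$, and a non-empty set $\cP$ of distributions. Suppose that for each $P\in\cP$, each $\rho\in(0,1/2]$, and all large $n$, some $Q\in\cP$ has $\TV(P,Q)\le\rho$ and $\exc_n(Q)>r_n$. Then some distribution $P$ has $\exc_n(P)>r_n$ infinitely often.
\end{lemma}

\begin{proof}
The closure $\overline{\cP}$ in total variation is a complete metric space. Each $\exc_n$ is continuous, since $|\exc_n(P)-\exc_n(Q)|\le(n+2)\TV(P,Q)$. For each $N$, the set $\{P\in\overline{\cP}:\exc_n(P)>r_n\text{ for some }n\ge N\}$ is therefore open, and it is dense by assumption. By Baire's theorem, these sets have a common point.
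\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree-lower}]
Let $\cP$ consist of the distributions whose marginal is supported on the points labeled by some finite path from the root, and under which each point receives its path label with conditional probability at least $1/2$. A concept that agrees with the path is Bayes optimal, so $\exc_n(Q)=\E[\gap_Q(\hat h_n)]$ for $Q\in\cP$. Fix a learner, a distribution $P\in\cP$ with its path, and $\rho\in(0,1/2]$.

(a) Let $x$ be the point at the node where the path ends, and let $\gamma=1/(4\sqrt n)$. For $y\in\{0,1\}$, let $Q_y\in\cP$ draw from $P$ with probability $1-\rho$, and otherwise draw $x$ and label it $y$ with probability $1/2+\gamma$. Then
\[
\mathrm{KL}(Q_0^n\,\|\,Q_1^n)=2n\rho\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16n\rho\gamma^2\le\frac12,
\]
so $\TV(Q_0^n,Q_1^n)\le1/2$ by Pinsker's inequality. Predicting $1-y$ at $x$ costs $2\gamma\rho$ under $Q_y$. Therefore
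\[
\exc_n(Q_0)+\exc_n(Q_1)\ge2\gamma\rho\big(1-\TV(Q_0^n,Q_1^n)\big)\ge\frac{\rho}{4\sqrt n},
\]
and Lemma~\ref{lem:baire} applies to every sequence $r_n=o(n^{-1/2})$. For large $n$, take $r_n=\sqrt{s_n/n}$, where $s_n=\sup_{t\ge\sqrt n}\sqrt t\,R(t)\to0$. For any $C,c>0$, we have $CR(cn)\le Cs_n/\sqrt{cn}\le r_n$ eventually. So the learner fails to achieve rate $R$ under the distribution given by the lemma.

(b) Extend the path until it ends at a node holding $d\ge n$ points $z_1,\ldots,z_d$. For $y\in\{0,1\}^d$, let $Q_y\in\cP$ draw from $P$ with probability $1-\rho$, and otherwise draw $(z_i,y_i)$ with $i$ uniform. Choose $y$ uniformly at random. Each $z_i$ is missing from the sample with probability at least $1-n\rho/d\ge1/2$. Given that it is missing, the learner mislabels it with probability $1/2$, at cost $\rho/d$. Hence $\exc_n(Q_y)\ge\rho/4$ for some $y$, and Lemma~\ref{lem:baire} applies with $r_n=R(n)$. This proves (b) with $C=c=1$.
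\end{proof}

\section{Super-Root Rates}
\label{sec:root-upper}

\begin{theorem}
\label{thm:root-upper}
If $\cH$ shatters no infinite VCL tree, there is a learner with $\exc_n(P)\le o(n^{-1/2})$ for every $P$.
\end{theorem}

Take $\A$ from Lemma~\ref{lem:realizable}(b) and $\target$ from Lemma~\ref{lem:target}. The theorem is then a special case of the following reduction, in which no concept class appears.

\begin{proposition}
\label{prop:reduction}
For every learner $\A$ there is a learner $\hat h_n$ with the following property. Let $P$ be any distribution and $\target$ any Borel classifier. Suppose that, under the law of $(X,\target(X))$ with $X\sim P_X$, the expected error of $\A$ after $t$ examples is $\varepsilon_t=O(t^{-\alpha})$ for some $\alpha>1/2$. Then, when $\hat h_n$ is trained on $P$,
\[
\E\Big[\big(\er_P(\hat h_n)-\er_P(\target)\big)_+\Big]=o(n^{-1/2}).
\]
\end{proposition}

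\paragraph{Outline of the proof:}
We arrange the classifiers $h_u$ in a tree and give each node a cost. The costs are small enough to be summable along the branch labeled by $\target$ (Lemma~\ref{lem:true-branch}), and large enough to absorb the sampling noise (Lemma~\ref{lem:noise}). The penalized minimizer can then be compared with any summable branch whose error tends to that of $\target$, paying only for the levels after the two separate (Lemma~\ref{lem:compare}). Finally, compactness gives such a branch from which the minimizers separate arbitrarily late.

\subsection{The Tree of Relabelings and the Learner}

The root of the tree, at level $0$, is the empty string. The nodes at level $k\ge1$ are the binary strings of length $4^k$. The parent $u^-$ of a node $u$ is its prefix at the preceding level, and $u_k$ denotes its ancestor at level $k$. Given unlabeled points $U_1,U_2,\ldots$, each node carries the classifier $h_u$ of \eqref{eq:relabel}.

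For a node $u$ of length $t=4^k$, $k\ge1$, let
\[
M(u)=\big\{i\le t:h_{(u(1),\ldots,u(i-1))}(U_i)\ne u(i)\big\},\qquad
\ell(u)=(|M(u)|+1)\ln t .
\]
Thus $M(u)$ is the set of mistakes that $\A$ makes when it predicts the labels $u$ one at a time. The string $u$ can be recovered from $M(u)$ bit by bit. So the sum of $e^{-\ell(u)}$ over level $k$ is at most $t^{-1}\sum_j\binom tj t^{-j}\le e/t$, and
\begin{equation}
\label{eq:kraft}
\sum_{u\ne\emptyset}e^{-\ell(u)}\le e\sum_{k\ge1}4^{-k}<1 .
\end{equation}
Let $D_u=\{x:h_u(x)\ne h_{u^-}(x)\}$. The \emph{cost} of a node $u$ at level $k\ge1$, and its estimate from a sample $S$, are
\[
\kappa(u)=2^kP_X(D_u)+9\cdot2^{-k}\ell(u),\qquad
\hat\kappa(u)=2^k\hat P_S(D_u)+9\cdot2^{-k}\ell(u).
\]
The learner returns the constant $0$ if $n<8$, and otherwise follows Figure~\ref{fig:root}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
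1. Let $K$ be the largest integer with $2\cdot4^K\le n$. Take the points of $4^K$ examples as $U_1,\ldots,U_{4^K}$, and take $4^K$ other examples as $S$.\\[1mm]
2. Return $h_v$, where $v$ is a node at level $K$ that minimizes
\[
F_K(v)=2^K\,\her_S(h_v)+2\sum_{k=1}^K\hat\kappa(v_k).
\]
\end{minipage}}
\caption{The learner for super-root rates.}
\label{fig:root}
\end{figure}

\subsection{Proof of Proposition~\ref{prop:reduction}}

Fix $P$ and $\target$, and write $\Delta(u)=\er_P(h_u)-\er_P(\target)$. We realize all sample sizes on one probability space. Take an infinite i.i.d.\ sequence $U_1,U_2,\ldots$ from $P_X$ and an independent i.i.d.\ sequence $(X_1,Y_1),(X_2,Y_2),\ldots$ from $P$. Let $v^K$ be the node selected using the first $4^K$ terms of each. Then $h_{v^K}$ has the law of $\hat h_n$, and \emph{the functions $\kappa$ and $\Delta$ do not depend on $K$}. Since $\sqrt n<3\cdot2^K$, it suffices to show that
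\[
W_K:=2^K\Delta(v^K)_+\qquad\text{satisfies}\qquad\E[W_K]\to0 .
\]

For a node $u$ at level $k\ge1$, we have
\begin{equation}
\label{eq:step}
|\Delta(u)-\Delta(u^-)|\le P_X(D_u)\le2^{-k}\kappa(u).
\end{equation}
A \emph{branch} is an infinite path $p=(p_0,p_1,\ldots)$ from the root. Its cost beyond level $m$ is $T_m(p)=\sum_{k>m}\kappa(p_k)$. Call $p$ \emph{good} if $T_0(p)<\infty$ and $\Delta(p_k)\to0$. Let $p^\star$ be the branch formed by prefixes of $(\target(U_1),\target(U_2),\ldots)$.

\begin{lemma}
\label{lem:true-branch}
We have $\E[T_0(p^\star)]<\infty$, and $p^\star$ is almost surely good.
\end{lemma}

\begin{proof}
We may assume $\alpha<1$. For $k\ge2$, the triangle inequality and the independence of the $U_i$ give, respectively,
\[
\E\big[P_X(D_{p^\star_k})\big]\le\varepsilon_{4^k}+\varepsilon_{4^{k-1}}=O(4^{-\alpha k}),\qquad
\E\big[|M(p^\star_k)|\big]\le1+\sum_{1\le t<4^k}\varepsilon_t=O(4^{(1-\alpha)k}).
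\]
Hence $\E[\kappa(p^\star_k)]=O(k\,2^{(1-2\alpha)k})$, which is summable. Also, $\E[|\Delta(p^\star_k)|]\le\varepsilon_{4^k}$ is summable, so $\Delta(p^\star_k)\to0$ almost surely.
\end{proof}

Next we isolate the noise in the objective. For a node $u$ at level $k\in\{1,\ldots,K\}$, put
\[
Z_K(u)=2^K\Big((\her_S-\er_P)(h_u)-(\her_S-\er_P)(h_{u^-})\Big)+2\big(\hat\kappa(u)-\kappa(u)\big).
\]
By telescoping, every node $v$ at level $K$ satisfies
\begin{equation}
\label{eq:objective}
F_K(v)=2^K\Delta(v)+\sum_{k=1}^K\big(2\kappa(v_k)+Z_K(v_k)\big)+C_K,
\end{equation}
where $C_K$ does not depend on $v$. Let $L_K$ be the least nonnegative number such that
\begin{equation}
\label{eq:noise}
|Z_K(u)|\le\kappa(u)+2^{-k}L_K\qquad\text{for every node $u$ at every level $k\in\{1,\ldots,K\}$.}
\end{equation}

\begin{lemma}
\label{lem:noise}
For all $K\ge1$ and $s\ge0$, we have $\Prob(L_K>s)\le2e^{-s/9}$.
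\end{lemma}

\begin{proof}
Condition on $U_1,U_2,\ldots$, and fix $u$ at level $k$. Then $Z_K(u)=2^{-K}\sum_{i=1}^{4^K}(\xi_i-\E\xi_i)$, where the variables
\[
\xi_i=\ind[h_u(X_i)\ne Y_i]-\ind[h_{u^-}(X_i)\ne Y_i]+2^{k-K+1}\ind[X_i\in D_u]
\]
are i.i.d.\ and satisfy $|\xi_i|\le3\cdot\ind[X_i\in D_u]$. Any random variable with $|V|\le1$ has $\E e^{V-\E V}\le e^{\E V^2}$, because $e^V\le1+V+V^2$. Apply this to $V=\pm\lambda2^{-K}\xi_i$ with $\lambda=2^k/9$, and multiply over $i$:
\[
\E e^{\pm\lambda Z_K(u)}\le\exp\big(9\lambda^2P_X(D_u)\big)=\exp\big(\lambda\kappa(u)-\ell(u)\big).
\]
By Markov's inequality, $\Prob\big(|Z_K(u)|>\kappa(u)+2^{-k}s\big)\le2e^{-\ell(u)-s/9}$. Now sum over $u$ using \eqref{eq:kraft}.
\end{proof}

The next lemma holds for every outcome of the data. In particular, the branch in it may depend on all of the data.

\begin{lemma}
\label{lem:compare}
If $p$ is a good branch and $v^K_m=p_m$, where $0\le m\le K$, then
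\[
2^K\Delta(v^K)+\sum_{k=m+1}^K\kappa(v^K_k)\le3T_m(p)+2^{1-m}L_K .
\]
\end{lemma}

\begin{proof}
Expand $F_K(v^K)\le F_K(p_K)$ using \eqref{eq:objective}. The terms with $k\le m$ cancel. By \eqref{eq:noise}, each remaining term $2\kappa(u)+Z_K(u)$ lies between $\kappa(u)-2^{-k}L_K$ and $3\kappa(u)+2^{-k}L_K$. Therefore
\[
2^K\Delta(v^K)+\sum_{k=m+1}^K\kappa(v^K_k)\le2^K\Delta(p_K)+3\sum_{k=m+1}^K\kappa(p_k)+2^{1-m}L_K .
\]
Since $\Delta(p_k)\to0$, summing \eqref{eq:step} over $k>K$ gives $2^K\Delta(p_K)\le T_K(p)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Lemma~\ref{lem:compare} with $p=p^\star$ and $m=0$ gives, almost surely,
\begin{equation}
\label{eq:first}
2^K\Delta(v^K)+\sum_{k=1}^K\kappa(v^K_k)\le3T_0(p^\star)+2L_K\qquad\text{for all }K.
\end{equation}
In particular, $W_K\le3T_0(p^\star)+2L_K$, so the $W_K$ are uniformly integrable by Lemmas~\ref{lem:true-branch} and~\ref{lem:noise}. It remains to show that $W_K\to0$ in probability.

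Fix $\delta,s>0$ and an outcome for which $p^\star$ is good. We claim that only finitely many $K$ satisfy
\begin{equation}
\label{eq:bad}
W_K\ge\delta\qquad\text{and}\qquad L_K\le s .
\end{equation}
Suppose infinitely many do. Each node has finitely many children, so repeated use of the pigeonhole principle gives a branch $p$ such that, for every $m$, infinitely many of these $K$ have $v^K_m=p_m$.

We check that $p$ is good. Put $B=3T_0(p^\star)+2s$. Given $m$, choose $K\ge m$ satisfying \eqref{eq:bad} with $v^K_m=p_m$. Both terms on the left of \eqref{eq:first} are then nonnegative, so each is at most $B$. Together with \eqref{eq:step}, this yields
\[
\sum_{k=1}^m\kappa(p_k)\le B,\qquad
|\Delta(p_m)|\le\Delta(v^K)+\sum_{k=m+1}^K2^{-k}\kappa(v^K_k)\le2^{1-m}B .
\]
Letting $m\to\infty$ shows that $p$ is good.

We may therefore apply Lemma~\ref{lem:compare} to $p$ itself, with the same choice of $K$ for each $m$. It gives
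\[
\delta\le3T_m(p)+2^{1-m}s\qquad\text{for every }m .
\]
The right side tends to $0$ because $T_0(p)<\infty$. This contradiction proves the claim.

It follows that the probability of \eqref{eq:bad} tends to $0$ as $K\to\infty$. By Lemma~\ref{lem:noise}, we get $\limsup_K\Prob(W_K\ge\delta)\le2e^{-s/9}$. Since $s$ is arbitrary, $W_K\to0$ in probability, and hence $\E[W_K]\to0$.
\end{proof}

This proves Theorem~\ref{thm:root-upper} and completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions and Future Directions}
\label{sec:conclusions}

The agnostic tetrachotomy follows from the realizable upper bounds by elementary arguments. In our upper bounds for infinite classes, the structure of $\cH$ serves only to supply a realizable learner and an optimal classifier in the closure of $\cH$. This suggests trying the same reductions in other settings where realizable universal rates are known, such as multiclass classification. A second question is quantitative. The last step of Proposition~\ref{prop:reduction} gives no explicit rate, and Theorem~\ref{thm:tree-lower} shows that no single rate in $o(n^{-1/2})$ can hold for all distributions. It would be interesting to know whether the same learner adapts to noise conditions under which faster rates are possible.

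\end{document}
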